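# When Strong Rules Are Safe: A Sharp Dimension Threshold for Lasso Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasso solvers save time by discarding predictors before fitting. The sequential strong rule is a standard way to do so along a regularization path. It can discard a predictor wrongly, yet simulations suggest that this stops happening once the number $p$ of predictors is well above the number $n$ of observations. We prove this for independent Gaussian predictors and locate the transition at $p=n^{9/8}$. Consider a linear model with $o(\sqrt n)$ nonzero coefficients of arbitrary size, and let $p=n^{1+\gamma}$. If $\gamma>1/8$, then with high probability the rule makes no error on any grid of regularization parameters. If $0<\gamma<1/8$, it wrongly discards $n^{1-8\gamma+o(1)}$ predictors on fine grids. The unit slope bound from which the rule was derived fails for every $\gamma>0$. The explanation lies instead in a sphere that contains every secant of the residual path.

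## 1 Introduction

Most coordinates of a high-dimensional Lasso solution are zero, and screening rules try to identify them before the problem is solved. The sequential strong rule of Tibshirani et al. (2012), used in `glmnet`, does so with one comparison per predictor. It is a heuristic, so the optimality conditions must be checked after each fit, and the fit is repeated if they fail. This paper asks when that happens.

**Earlier work on screening.** Safe rules discard a predictor only when its coefficient is certain to vanish (El Ghaoui et al., 2012). They enclose the dual solution in a region built from variational inequalities (Liu et al., 2014; Wang et al., 2015) or from the duality gap (Fercoq et al., 2015; Ndiaye et al., 2017).

The strong rule instead presumes a *unit slope bound*: the inner product of each predictor with the residual is 1-Lipschitz in the regularization parameter. Tibshirani et al. (2012) prove this bound when $(X^\top X)^{-1}$ exists and is diagonally dominant, which excludes $p>n$. They also show that the rule can fail.

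Their simulations with $n=100$ leave two facts unexplained. No violation occurred for $p=500$ or $p=1000$. Moreover, refining the grid did not reduce the number of violations, although their heuristic suggested that it should. Later studies of violations, for nonconvex penalties (Lee and Breheny, 2015) and for SLOPE (Larsson et al., 2020), are also numerical. We know of no earlier bound, upper or lower, on the probability of a violation when $p>n$.

**Problem and assumptions.** Let $X\in\mathbb R^{n\times p}$ have columns $x_1,\dots,x_p$, and consider
$$\hat\beta(\lambda)\in\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1,\qquad r(\lambda)=y-X\hat\beta(\lambda).$$
Fix a slope $M>0$. In a step from $\lambda_0$ down to $\lambda$, the rule discards predictor $j$ if
$$|x_j^\top r(\lambda_0)|<\lambda-M(\lambda_0-\lambda).\tag{1}$$
The usual strong rule has $M=1$. A *violation* occurs if (1) holds and $\hat\beta_j(\lambda)\ne0$ for some solution. We call $j$ a *violator* if this happens for at least one pair $0<\lambda<\lambda_0$, and we write $V$ for the number of violators. Thus $V=0$ means that the rule is correct on all grids at once.

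Our asymptotic results concern the following model.

**Model (G).**

- The entries of $X$ are independent $N(0,1)$, and $p=n^{1+\gamma+o(1)}$ for a fixed $\gamma>0$.
- The response is $y=X\beta^*+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$ and $\sigma>0$.
- The support $S$ of $\beta^*$ has size $s=o(\sqrt n)$.

The noise level and the nonzero coefficients may depend on $n$ in any way.

**Contributions and outline.** Throughout, let
$$\kappa=4M(M+1),$$
so that $\kappa=8$ for the usual rule. Section 2 recalls the dual problem. Section 3 bounds the number of violators among irrelevant Gaussian predictors, whatever the response and the other predictors. Section 4 shows that $\gamma=1/\kappa$ is the exact threshold under (G). It also shows that coarse grids are safer than fine ones, that the unit slope bound fails, and that some sparsity assumption is necessary. The longer proofs are in the appendices.

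## 2 Screening Along the Lasso Path

### 2.1 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_K$ for the projection onto a closed convex set $K$, and $\bar\Phi$ for the standard normal tail function. The matrix $X_A$ consists of the columns indexed by $A$, and $P_A$ projects onto their span. We set
$$L=\log p,\qquad t_*=\sqrt{2\log(p/n)}.$$
An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-A})$ for every fixed $A$. The constants $c,C>0$ may change from line to line and depend only on parameters declared fixed.

### 2.2 Dual Problem

The *dual path* is
$$\theta(\lambda)=r(\lambda)/\lambda=\Pi_\Delta(y/\lambda),\qquad \Delta=\{\theta:\|X^\top\theta\|_\infty\le1\}.$$
It is continuous and piecewise affine in $1/\lambda$, with finitely many pieces. If $\hat\beta_j(\lambda)\neq0$, then $|x_j^\top\theta(\lambda)|=1$. Multiplying $y$ and $\lambda$ by the same positive constant leaves $\theta$ unchanged.

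We also need the inequality behind the Gap Safe sphere (Fercoq et al., 2015; Ndiaye et al., 2017). If $\vartheta=\Pi_K(v)$ and $\theta\in K$, then
$$\|\theta-\vartheta\|^2\le\|\theta-v\|^2-\|\vartheta-v\|^2.\tag{2}$$

### 2.3 Removing One Predictor

Let $\theta^{-j}$ be the dual path for the same response with column $j$ removed. Removing a column to gain independence is a standard device (see, e.g., El Karoui, 2018).

**Lemma 1.** *If $|x_j^\top\theta(\lambda)|<1$ or $|x_j^\top\theta^{-j}(\lambda)|\le1$, then $\theta(\lambda)=\theta^{-j}(\lambda)$. With $\rho=\lambda/\lambda_0$, a violation at $j$ implies*
$$|x_j^\top\theta^{-j}(\lambda)|\ge1\quad\text{and}\quad|x_j^\top\theta^{-j}(\lambda_0)|<\rho-M(1-\rho).\tag{3}$$
*Conversely, (3) with a strict first inequality implies a violation.*

*Proof.* A projection is unchanged when we remove a slack constraint or add a satisfied one. This gives the first claim, and shows that (1) is equivalent to the second inequality in (3).

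If $|x_j^\top\theta^{-j}(\lambda)|<1$, then constraint $j$ is slack at $\theta(\lambda)$, so $\hat\beta_j(\lambda)=0$. Conversely, a solution with $\hat\beta_j(\lambda)=0$ also solves the reduced problem, so that $\theta^{-j}(\lambda)=\theta(\lambda)\in\Delta$. ∎

## 3 Exploiting the Geometry of the Dual Path

### 3.1 A Sphere Containing the Secants

For $\lambda<\lambda_0$ and $\rho=\lambda/\lambda_0$, define the secant
$$u(\lambda,\lambda_0)=\frac{r(\lambda_0)-r(\lambda)}{\lambda_0-\lambda}=\theta(\lambda)-\frac{\theta(\lambda)-\theta(\lambda_0)}{1-\rho}.\tag{4}$$
The ball with diameter $[0,\theta]$ is
$$\mathcal B(\theta)=\{u:\|\theta-2u\|\le\|\theta\|\}=\{u:\|u\|^2\le u^\top\theta\}.$$
The next lemma uses the pair of variational inequalities that also underlies the safe rule of Liu et al. (2014).

**Lemma 2.** *For every design and response, the following hold.*

1. $u(\lambda,\lambda_0)\in\mathcal B(\theta(\lambda))$.
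2. $\|\theta(\lambda)-\theta(\lambda_0)\|^2\le\|\theta(\lambda)\|^2-\|\theta(\lambda_0)\|^2$.
3. *With $\tau=\log(1/\lambda)$, the velocity $w=d\theta/d\tau$ satisfies $\theta-w\in\mathcal B(\theta)$. In particular, $\|w\|^2\le w^\top\theta\le\|\theta\|^2$.*

*Proof.* Abbreviate $\theta=\theta(\lambda)$ and $\theta_0=\theta(\lambda_0)$. The two projections satisfy
$$(y-\lambda\theta)^\top(\theta-\theta_0)\ge0,\qquad(\lambda_0\theta_0-y)^\top(\theta-\theta_0)\ge0.$$
Their sum is $(\lambda_0\theta_0-\lambda\theta)^\top(\theta-\theta_0)\ge0$. By (4), this says that $u^\top(\theta-u)\ge0$, which is claim 1.

The sum can also be written as $(\lambda_0-\lambda)\theta_0^\top(\theta-\theta_0)\ge\lambda\|\theta-\theta_0\|^2$. Hence $\theta_0^\top(\theta-\theta_0)\ge0$, which gives claim 2. Claim 3 follows by letting $\lambda_0\downarrow\lambda$ in claim 1. ∎

**Proposition 3 (One step).** *Let $x_j\sim N(0,I_n)$ be independent of $y$ and of the other columns. Conditionally on these, a given step produces a violation at $j$ with probability at most*
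$$2\bar\Phi\big((2M+1)/\|\theta^{-j}(\lambda)\|\big).$$

*Proof.* Take $\theta$ and $u$ from the path without column $j$. By (3) and (4), one of $x=\pm x_j$ satisfies $x^\top\theta\ge1$ and $x^\top u<-M$. Therefore $x^\top(\theta-2u)>2M+1$, while $\|\theta-2u\|\le\|\theta\|$. ∎

Thus a predictor that needs $t$ standard deviations to enter the model needs $3t$ to defeat the usual strong rule.

### 3.2 Radius of the Dual Feasible Set

Many predictors make $\Delta$ small, and hence make $t$ large. Estimates of this kind are classical (Gluskin, 1989; Litvak et al., 2005). The following form gives the sharp leading constant.

**Lemma 4.** *If $m\ge n$ of the columns are independent $N(0,I_n)$, then for every $t>0$,*
$$\mathbb P\Big(\sup_{\theta\in\Delta}\|\theta\|>1/t\Big)\le(2em/n)^n\exp\big(-2(m-n)\bar\Phi(t)\big).$$

*Proof.* Keep only these $m$ columns. The resulting polytope is almost surely bounded, and its largest norm is attained at a vertex. There are at most $2^n\binom mn$ candidate vertices, each determined by $n$ columns and their signs. A candidate of norm greater than $1/t$ satisfies the other $m-n$ constraints with conditional probability at most $(1-2\bar\Phi(t))^{m-n}$. ∎

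So $\|\theta\|\le1/t$ with $\bar\Phi(t)\approx n/p$, up to logarithms. Proposition 3 then bounds the expected number of violations in one step by about $p(n/p)^{(2M+1)^2}=n(n/p)^\kappa$.

### 3.3 All Grids at Once

A union bound over the pieces of the path would lose the exponent. Appendix A shows that the whole path costs only a polylogarithmic factor more than one step.

**Theorem 5.** *Suppose that $m$ columns are independent $N(0,I_n)$ and are independent of $y$ and of the remaining columns, which are arbitrary. There is $C=C(M)$ such that, for $n\ge C$ and $m\ge Cn$, the expected number of violators among these $m$ columns is at most*
$$n\,(n/m)^{\kappa}(\log m)^C.$$

## 4 Sparse Linear Models

### 4.1 The Threshold

A *geometric grid of step $h$* is a deterministic set $\{\lambda^\circ e^{-ih}:i\in\mathbb Z\}$. Let $V_h\le V$ count the predictors that suffer a violation between two consecutive points of this grid.

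**Theorem 6.** *Assume (G).*

1. *If $\gamma>1/\kappa$, then $V=0$ w.h.p.*
2. *If $\gamma<1/\kappa$, take a geometric grid with $h=o(1/\log n)$ and $h=n^{-o(1)}$. For every fixed $a>0$, w.h.p.,*
$$n^{1-\kappa\gamma-a}\le V_h\le V\le n^{1-\kappa\gamma+a}.$$

The upper bounds are proved in Appendix C and the lower bound in Appendix D. The violations that we exhibit occur when the active set has size of order $n/\log n$.

The theorem also says how to choose the slope. For a given $\gamma$, rule (1) is asymptotically safe on all grids when $M>\frac12(\sqrt{1+1/\gamma}-1)$, and it is not when $M$ is below this value.

### 4.2 Discussion

#### 4.2.1 Coarse Grids

Below the threshold, refining the grid is what creates violations.

**Proposition 7.** *Assume (G), with any $\gamma>0$, and fix $h>0$. W.h.p., no step with $\lambda_0\ge e^h\lambda$ produces a violation.*

#### 4.2.2 The Unit Slope Bound

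Theorem 6 cannot be obtained by verifying the original heuristic.

**Proposition 8.** *Assume (G), with any $\gamma>0$, and fix $a>0$. W.h.p., at least $n^{1-a}$ predictors $j$ admit $\lambda<\lambda_0$ such that $|x_j^\top r(\lambda_0)-x_j^\top r(\lambda)|>\lambda_0-\lambda$.*

The predictors in the proof are leaving the active set, which does no harm to the rule.

#### 4.2.3 Denser Signals

Theorem 5 covers irrelevant predictors under any signal. Relevant predictors can behave differently when the signal is less sparse.

**Proposition 9.** *Fix $0<\gamma<1/M^2$ and $0<h<\log(1+1/M)$. There is a model satisfying the first two conditions of (G), with $s=O(n/\log n)$, in which a deterministic step with $\lambda_0=e^h\lambda$ produces a violation w.h.p.*

Table 1 collects these results for the usual rule.

| Signal | Steps | Dimension | Outcome w.h.p. |
|---|---|---|---|
| Any with $s=o(\sqrt n)$ | All | $\gamma>1/8$ | No violation |
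| Any with $s=o(\sqrt n)$ | Fine geometric grid | $0<\gamma<1/8$ | $n^{1-8\gamma+o(1)}$ violators |
| Any with $s=o(\sqrt n)$ | Ratio bounded away from 1 | $\gamma>0$ | No violation |
| Some with $s=O(n/\log n)$ | Fixed ratio below 2 | $0<\gamma<1$ | A violation |

*Table 1: The strong rule ($M=1$) with $p=n^{1+\gamma+o(1)}$ Gaussian predictors.*

## 5 Conclusion

For sparse linear models with independent Gaussian predictors, the strong rule becomes safe on all grids at $p=n^{9/8+o(1)}$. Two facts account for this. Every secant of the residual path lies in a sphere determined by the dual solution, and many predictors force the dual solution to be short.

Several cases remain open. We have not determined the logarithmic factors at the threshold, or the behaviour of relevant predictors when $s$ lies between $\sqrt n$ and $n/\log n$. Correlated predictors, including the equicorrelated design simulated by Tibshirani et al. (2012), are also outside our results. Lemma 2 holds for every design and may be useful there.

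## Appendix A. Proof of Theorem 5

### A.1 Preliminaries

The appendices use Chernoff's bound, concentration of a coordinate on the unit sphere, and the following standard facts.

- *Singular values* (Davidson and Szarek, 2001). The singular values of an $N\times k$ standard Gaussian matrix, $k\le N$, lie in $\sqrt N\pm(\sqrt k+b)$ with probability at least $1-2e^{-b^2/2}$.
- *Sudakov–Fernique* (Adler and Taylor, 2007). Of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum.
- *Gaussian concentration* (ibid.). A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $b$ with probability at most $e^{-b^2/2}$.
- *Hardy–Littlewood.* For $G\ge0$ on $\mathbb R$, the union of the intervals on which $G$ has average greater than $b$ has measure at most $(2/b)\int G$.

**Lemma 10.** *Let $\theta$ be a deterministic dual path, $z\sim N(0,I_n)$, and $P$ an orthogonal projector. If $\|\theta\|^2$ varies by at most $\delta^2$ on an interval $J$, then $\theta(J)$ has diameter at most $\delta$ and*
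$$\mathbb E\sup_{\tau,\tau'\in J}z^\top P\big(\theta(\tau)-\theta(\tau')\big)\le2\delta.$$

*Proof.* By Lemma 2, the increments are dominated by those of a Brownian motion at time $\|\theta\|^2$. Apply Sudakov–Fernique. ∎

Since $\theta\to0$ as $\lambda\to\infty$, it follows that $\mathbb E\sup|z^\top P\theta|\le2\sup\|\theta\|$.

### A.2 Steep Entries

A vector $x$ has a *steep entry* at $(\lambda,\lambda_0)$ on a path $\theta$ if
$$x^\top\theta(\lambda)=1,\qquad x^\top\theta<1\text{ on }(\lambda,\lambda_0],\qquad x^\top u(\lambda,\lambda_0)<-M.$$

*If $j$ is a violator, then $x_j$ or $-x_j$ has a steep entry on $\theta^{-j}$.* Indeed, take a violating step and increase $\lambda$ to the largest value below $\lambda_0$ at which $|x_j^\top\theta|=1$. Inequality (1) remains true. By Lemma 1 and continuity, $\theta=\theta^{-j}$ on $[\lambda,\lambda_0]$.

**Proposition 11.** *There is $C=C(M)$ such that the following holds for $R\ge C$. Let $\theta$ be a deterministic dual path with $\sup\|\theta\|\le1$, and let $\lambda_1\in(0,\infty]$. Let $x\sim N(\mu,\omega^2I_n)$ with $\|\mu\|\le R$ and $1/2\le\omega\le1$. Put*
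$$\pi=\sup_{\lambda\le2\lambda_1}\ \sup_{u\in\mathcal B(\theta(\lambda))}\mathbb P\big(|x^\top\theta(\lambda)-1|\le5/R,\ \ x^\top u\le-M+5/R\big).$$
*Then $x$ has a steep entry with $\lambda\le\lambda_1$ with probability at most $R^C(\pi+e^{-R^2/C})$.*

*Proof.* Use the time $\tau=\log(1/\lambda)$, and put $f(\tau)=x^\top\theta(\tau)$ and $v(\tau)=\|\theta(\tau)\|^2$. Suppose that $v$ varies by at most $\delta^2$ on an interval. By Lemma 10 and Gaussian concentration,
$$f\text{ varies by at most }2R\delta\text{ on that interval},\tag{5}$$
except with probability $e^{-(R-2)^2/2}$. We apply (5) to at most $R^C$ deterministic intervals and discard the exceptional events.

In particular, $f$ varies by at most $2R$ overall. Also, $|f|<1$ wherever $\|\theta\|\le R^{-2}$. Let $\eta=R^{-20}$.

*Long steps: $1-\rho\ge\eta$.* Cut the time axis into at most $R^C$ intervals on which $v$ varies by at most $(\eta R^{-3})^2$. Cut the range $[1,1/\eta]$ of $1/(1-\rho)$ into intervals of length $R^{-3}$. Classify the long steps with $\lambda\le\lambda_1$ by the intervals containing $\tau$, $\tau_0$ and $1/(1-\rho)$.

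There are at most $R^C$ classes. By (4) and (5), both $x^\top\theta(\lambda)$ and $x^\top u(\lambda,\lambda_0)$ vary by at most $8R^{-2}$ within a class. Fix one representative per class. A steep entry forces the event defining $\pi$ at its representative. By Lemma 2, long steps therefore contribute at most $R^C\pi$.

*Short steps: $1-\rho<\eta$.* Here $\tau-\tau_0\le2\eta$, and $v'\le2$ by Lemma 2. Hence $[\tau_0,\tau]$ lies in one of the at most $1/\eta$ windows
$$J=\{\tau:\ \lambda\le2\lambda_1,\ \ 4\eta i\le v(\tau)\le4\eta(i+2)\},\qquad i=0,1,\dots$$
Only windows containing a point $\theta_J$ of norm at least $R^{-2}$ matter. Fix such a window and put
$$e=\theta_J/\|\theta_J\|^2,\qquad Y=x^\top\theta_J,\qquad\bar x=x-(Y-1)e,\qquad\delta_1=2R\sqrt{8\eta}.$$
The variables $Y$ and $\bar x$ are independent. On $J$ we have $e^\top\theta\ge1/2$ and $|e^\top w|\le2$. We shall fix $\bar x$ and bound the measure of the values of $Y$ that produce a steep entry.

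By (5), an entry in $J$ requires $|Y-1|\le\delta_1$. Steepness means that $\int_{\tau_0}^\tau x^\top w>(1+M)(1-\rho)$. Since $1-\rho\ge(1-\eta)(\tau-\tau_0)$, the average of $\bar x^\top w$ over $[\tau_0,\tau]$ exceeds $1+M-1/R$. Thus the function
$$G=\big(\bar x^\top w-1-M+2/R\big)_+\mathbf 1_J$$
has average greater than $1/R$ there. By Hardy–Littlewood, $\tau$ belongs to a set $E\subset J$ that depends only on $\bar x$ and has measure at most $2R\int G$.

The equation $f(\tau)=1$ is equivalent to $Y=H(\tau)$, where
$$H=1+\frac{1-\bar x^\top\theta}{e^\top\theta}.$$
The breakpoints of the path account for finitely many values of $Y$, which we ignore. At any other entry time,
$$H'=-\frac{f'}{e^\top\theta},\qquad 0\le f'=x^\top w\le G+M+2.$$
Hence $Y\in H(E')$, where $E'=\{\tau\in E:|H'|\le2G+2M+4\}$. The measure of $H(E')$ is at most $\int_{E'}|H'|\le CR\int G$.

The variable $Y$ has mean at most $R$ in absolute value and variance at least $R^{-4}/4$. Its density therefore varies by a bounded factor on $[1-\delta_1,1+\delta_1]$. By independence, the window contributes at most
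$$\frac{CR}{\delta_1}\int_J\mathbb E\big[G(\tau)\mathbf 1\{|Y-1|\le\delta_1\}\big]\,d\tau.\tag{6}$$

Let $F_\tau=\{G(\tau)>0,\ |Y-1|\le\delta_1\}$. On this event, $x^\top w\ge1+M-3/R\ge1$ and $G\le(x^\top w)^2$. Unless (5) fails on $J$, we also have $|x^\top\theta-1|\le2\delta_1$, and therefore $x^\top(\theta-w)\le-M+4/R$. Since $\theta-w\in\mathcal B(\theta)$, we obtain $\mathbb P(F_\tau)\le\pi+e^{-R^2/C}$.

Truncating $|x^\top w|$ at $2R\|w\|$ now bounds the integrand in (6) by $CR^2\|w\|^2(\pi+e^{-R^2/C})$. Finally, $\int\|w\|^2\le\int w^\top\theta\le1/2$ by Lemma 2. Summing over the windows completes the proof. ∎

### A.3 End of the Proof

Define $t$ by $\bar\Phi(t)=2(n/m)\log(2em/n)$. For $m\ge Cn$, we have $1\le t^2\le2\log m$ and
$$e^{-t^2/2}\le Ct\bar\Phi(t)\le(n/m)(\log m)^C.$$
Fix one of the $m$ columns, say $x_j$. Lemma 4, applied to the other $m-1$, gives $\sup\|\theta^{-j}\|\le1/t$ except with probability $(2em/n)^{-n}\le(n/m)^{\kappa+1}$.

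Condition on $\theta^{-j}$, and apply Proposition 11 to $\pm x_j$ with $\mu=0$, $\lambda_1=\infty$ and $R=\log m$. The event defining $\pi$ implies $x^\top(\theta-2u)\ge2M+1-15/R$. Hence $\pi\le Ce^{-(\kappa+1)t^2/2}$.

It follows that $j$ is a violator with probability at most $(n/m)^{\kappa+1}(\log m)^C$. Summing over $j$ proves Theorem 5. ∎

## Appendix B. Locating the Dual Solution

From now on, $X$ is standard Gaussian and $p=n^{1+\gamma+o(1)}$, so that $t_*^2\asymp L$. All columns have norm at most $2\sqrt n$ w.o.p., and we assume this of any column on which we condition. We use the convention $\operatorname{sign}(0)=0$. The constructions below are variants of the primal–dual witness method (Wainwright, 2009).

**Lemma 12 (Correction).** *Let $v\neq0$. Suppose that the columns in a set $J$ are independent of $v$ and of the other columns. Let $D\subset J$ and $d\in\mathbb R^D$ be determined by $v$, the columns outside $J$, and the numbers $(x_l^\top v)_{l\in J}$. Assume that $|D|\le n/4$. Then w.o.p. there is $\zeta\perp v$ such that*
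$$X_D^\top\zeta=d,\qquad\|\zeta\|\le4\|d\|/\sqrt n,\qquad\max_{l\notin D}|x_l^\top\zeta|\le L\|d\|/\sqrt n.$$

*Proof.* Let $Z$ be the projection of $X_D$ onto $v^\perp$. Given the listed variables and the columns outside $D$, it is a standard Gaussian matrix on $v^\perp$. Take $\zeta=Z(Z^\top Z)^{-1}d$.

The least singular value of $Z$ is at least $\sqrt n/4$ w.o.p., which bounds $\|\zeta\|$. The direction of $\zeta$ is uniform in $v^\perp$. Hence, w.o.p., $|x_l^\top\zeta|\le L\|x_l\|\|\zeta\|/(8\sqrt n)$ for all $l\notin D$. ∎

**Lemma 13 (Comparison).** *Let $y=y_1+Xb$. If $\tilde\theta\in\Delta$ and $b^\top X^\top\tilde\theta=\|b\|_1$, then $\|\theta(\lambda)-y_1/\lambda\|\le\|\tilde\theta-y_1/\lambda\|$.*

*Proof.* The point $\theta(\lambda)$ minimizes $\|\theta-y_1/\lambda\|^2-2b^\top X^\top\theta/\lambda$ over $\Delta$. Moreover, $b^\top X^\top\theta\le\|b\|_1$ on $\Delta$. ∎

**Lemma 14 (Transfer).** *Fix $a\in(0,1)$ and partition the columns into $U$ and $J$. Let $y=y_1+X_Jb$, where $X_J$ is independent of $(X_U,y_1,b,\lambda)$. Let $\vartheta\ne0$ be the dual solution for $(X_U,y_1)$ at $\lambda$. Suppose that*
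$$\|y_1\|/\lambda\le L^3,\qquad\|b\|_0+2|J|\bar\Phi(1/\|\vartheta\|)\le n^{1-a}.$$
*Then, conditionally on $(X_U,y_1,b,\lambda)$, we have $\|\theta(\lambda)-\vartheta\|\le n^{-a/5}$ w.o.p.*

*Proof.* Both $\|\vartheta\|$ and $\|\vartheta-y_1/\lambda\|$ are at most $L^3$. Let $\eta=n^{-0.45a}$ and
$$D=\operatorname{supp}b\cup\{l\in J:|x_l^\top\vartheta|>1\},\qquad d_l=\operatorname{sign}(b_l)-(1-\eta)x_l^\top\vartheta.$$
W.o.p., $|D|\le3n^{1-a}$ and $|d_l|\le2L^4$. Lemma 12 gives $\zeta$ such that $\|\zeta\|$ and $\max_{l\notin D}|x_l^\top\zeta|$ are at most $\eta$.

The point $\tilde\theta=(1-\eta)\vartheta+\zeta$ then satisfies the hypotheses of Lemma 13. Since $\theta(\lambda)$ is feasible for $X_U$, inequality (2) yields
$$\|\theta(\lambda)-\vartheta\|^2\le\|\tilde\theta-\vartheta\|\big(\|\tilde\theta-\vartheta\|+2L^3\big)\le C\eta L^6\le n^{-2a/5}.\qquad∎$$

The next lemma says that the late part of the path points along the noise. Related sharp estimates for basis pursuit are due to Wang et al. (2022).

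**Lemma 15 (Alignment).** *Assume (G) and fix $a>0$. W.o.p., for all $\lambda\le L^2\|\varepsilon\|$,*
$$\varepsilon^\top\theta(\lambda)\ge(1-a)\|\varepsilon\|\|\theta(\lambda)\|,\qquad\frac1{3L^2}\le\|\theta(\lambda)\|\le\frac{1+a}{t_*}.$$

*Proof.* Condition on $\varepsilon$ and rescale so that $\|\varepsilon\|=1$. Fix a small $b>0$. By Lemma 4, w.o.p. all points of $\Delta$ have norm at most $R_0=1/((1-b)t_*)$.

Let $D=S\cup\{l:|x_l^\top\varepsilon|>(1+b)t_*\}$. W.o.p., $|D|\le s+n^{1-b\gamma}$ and $\max_l|x_l^\top\varepsilon|\le L$. Lemma 12 gives $\zeta_1,\zeta_2\perp\varepsilon$ with
$$X_D^\top\zeta_1=\operatorname{sign}(\beta_D^*),\qquad X_D^\top\zeta_2=-X_D^\top\varepsilon.$$
Their norms, and their inner products with the other columns, are at most $n^{-c}$.

For $\lambda\le L^2$, put $q=\min(1/\lambda,R_0)$ and $q'=q(1-b)/(1+2b)$. The point $\tilde\theta=q'(\varepsilon+\zeta_2)+\zeta_1$ is feasible, and $X_D^\top\tilde\theta=\operatorname{sign}(\beta^*_D)$. Define
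$$Q(\theta)=\varepsilon^\top\theta-\tfrac\lambda2\|\theta\|^2,\qquad F=\max_{0\le z\le R_0}\big(z-\tfrac\lambda2z^2\big)=q-\tfrac\lambda2q^2\ge\frac1{2L^2}.$$
By Lemma 13 and concavity,
$$Q(\theta(\lambda))\ge Q(\tilde\theta)\ge(1-3b)F-L^2n^{-c}\ge(1-4b)F.$$

Let $\chi$ be the cosine of the angle between $\varepsilon$ and $\theta(\lambda)$. Then $\chi>0$, and $Q(\theta)\le\chi(\|\theta\|-\frac\lambda2\|\theta\|^2)\le\chi F$. Thus $\chi\ge1-4b$. Also, $\|\theta\|\ge Q(\theta)\ge(1-4b)/(2L^2)$. Taking $b$ small completes the proof. ∎

## Appendix C. Upper Bounds of Section 4

### C.1 Preliminaries

For each $j$, let
$$\xi_j=\varepsilon+\beta_j^*x_j,\qquad\sigma_j^2=\sigma^2+(\beta_j^*)^2.$$
The problem without column $j$ is again a linear model, with noise $\xi_j$. Under (G), Lemma 15 therefore applies to $(\theta^{-j},\xi_j)$, simultaneously for all $j$.

Let $\mathcal F_j$ be generated by $\xi_j$ and the columns other than $j$. The path $\theta^{-j}$ is $\mathcal F_j$-measurable, and
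$$x_j\mid\mathcal F_j\sim N(\mu_j,\omega_j^2I_n),\qquad\mu_j=\frac{\beta_j^*\xi_j}{\sigma_j^2},\qquad\omega_j^2=1-\frac{\sigma_j^2\|\mu_j\|^2}{\|\xi_j\|^2}.\tag{7}$$

**Lemma 16 (Early path).** *Assume (G). W.o.p., for all $j$ and all $\lambda_0>\lambda\ge2L\|\xi_j\|$, the secants of the path without column $j$ satisfy $|x_j^\top u(\lambda,\lambda_0)|<M$.*

*Proof.* W.o.p., $X_S^\top X_S\succeq(n/2)I$ and $\|P_{S\setminus\{l\}}x_l\|\le\sqrt s+L$ for all $l$. For every $A\subset S\setminus\{l\}$ and $z\in[-1,1]^A$, it follows that
$$|x_l^\top X_A(X_A^\top X_A)^{-1}z|\le(\sqrt s+L)\sqrt{2s/n}=o(1).\tag{8}$$

Let $S'=S\setminus\{j\}$. The dual solution for $(X_{S'},y)$ is
$$\vartheta=P_{S'}\vartheta+(I-P_{S'})\xi_j/\lambda,$$
and its first term has the form appearing in (8). For $l\notin S\cup\{j\}$, independence gives $|x_l^\top(I-P_{S'})\xi_j|\le L\|\xi_j\|$ w.o.p. Thus $|x_l^\top\vartheta|\le1/2+o(1)$ when $\lambda\ge2L\|\xi_j\|$, and so $\theta^{-j}=\vartheta$ in this range.

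On each piece of this restricted path, the derivative of the residual is $X_A(X_A^\top X_A)^{-1}z$, where $A\subset S'$ is the active set and $z$ its sign vector (Efron et al., 2004). Apply (8) with $l=j$ and integrate. ∎

### C.2 Upper Bounds in Theorem 6

By Theorem 5, the expected number of violators outside $S$ is at most $n^{1-\kappa\gamma+o(1)}$.

Fix $j\in S$ and a small $a>0$. By Lemma 16, we need only consider steep entries with $\lambda\le\lambda_1:=2L\|\xi_j\|$. Condition on $\mathcal F_j$. We may assume the conclusions of Lemma 15 for $\theta=\theta^{-j}$, and that $\|\xi_j\|^2\ge n\sigma_j^2/2$.

*Case $\|\mu_j\|>L^4$.* Since $\mu_j$ is parallel to $\xi_j$, we have $|\mu_j^\top\theta|\ge L^2/6$ for $\lambda\le\lambda_1$. By Lemma 10 and concentration, $\sup|(x_j-\mu_j)^\top\theta|\le L$ w.o.p. Hence there is no entry in this range.

*Case $\|\mu_j\|\le L^4$.* By (7), $\omega_j\ge1/2$, so Proposition 11 applies to $x=\pm x_j$ with $R=L^4$. It remains to bound $\pi$.

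Write $t=1/\|\theta\|$. Every $u\in\mathcal B(\theta)$ has the form $u=b\theta+u_\perp$, where
$$u_\perp\perp\theta,\qquad b\in[0,1],\qquad\|u_\perp\|\le\sqrt{b(1-b)}/t.$$
The event defining $\pi$ implies $-x^\top u_\perp\ge M'+b$, where $M'=M-10/R$. In particular, $u_\perp\ne0$. By the arithmetic–geometric mean inequality,
$$M'+b=M'(1-b)+(M'+1)b\ge2\sqrt{M'(M'+1)\,b(1-b)}.$$
The unit vector $\nu=-u_\perp/\|u_\perp\|$ therefore satisfies $x^\top\nu\ge(\sqrt\kappa-o(1))t$ on that event. Since $\nu\perp\theta$, alignment gives $|\mu_j^\top\nu|\le2\sqrt a\,|\mu_j^\top\theta|\,t$.

If $|\mu_j^\top\theta|\le2+\sqrt\kappa$, the event thus has probability at most $e^{-(\kappa-C\sqrt a)t^2/2}$. Otherwise, the condition $|x^\top\theta-1|\le5/R$ alone has probability at most $2e^{-\kappa t^2/2}$. As $t\ge t_*/(1+a)$, we obtain $\pi\le2(n/p)^{\kappa-C\sqrt a}$, with $C$ independent of $a$.

Since $a$ is arbitrary, $j$ is a violator with probability at most $n^{-\kappa\gamma+o(1)}$, uniformly over $j\in S$. Altogether, $\mathbb EV\le n^{1-\kappa\gamma+o(1)}$. Markov's inequality gives both upper bounds. ∎

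### C.3 Proof of Proposition 7

A violation with $\rho\le e^{-h}$ implies (3), and hence $\rho>M/(1+M)$. By Lemma 16, we may assume that $\lambda<2L\|\xi_j\|$. Lemma 15 then applies to $\theta=\theta^{-j}$ at both $\lambda$ and $\lambda_0$.

Let $\hat\xi=\xi_j/\|\xi_j\|$, and let $\theta_\perp$ be the component of $\theta$ orthogonal to $\hat\xi$. Given $\mathcal F_j$, the process $x_j^\top\theta_\perp$ is centered Gaussian. On $\lambda\le L^2\|\xi_j\|$, its variance is at most $Ca/L$, with $C$ independent of $a$. By Lemma 10 and concentration, its absolute value stays below $C\sqrt a$ there, except with probability $p^{-2}$. This holds for all $j$ w.h.p.

The first inequality of (3) now gives $|x_j^\top\hat\xi|\,\|\theta(\lambda)\|\ge1-C\sqrt a$. Claim 3 of Lemma 2 gives $\|\theta(\lambda_0)\|\ge\rho\|\theta(\lambda)\|$. Therefore
$$|x_j^\top\theta(\lambda_0)|\ge\rho(1-a)(1-C\sqrt a)-C\sqrt a.$$
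For small $a$, this exceeds $\rho-M(1-e^{-h})$, which contradicts (3). ∎

## Appendix D. Lower Bounds of Section 4

We hold out a small fraction of the irrelevant predictors and describe the path of the others. The held-out predictors then provide independent trials, and Lemma 14 transfers the outcome to the full problem.

### D.1 The Path Near Active Size $n/\log n$

Assume (G), and fix $K>0$ and $a\in(0,1/2)$. Condition on $\varepsilon$. By rotation and scaling, we may take $\varepsilon=(1,0,\dots,0)$. This changes only the size of $\beta^*$ and the offset of the grid.

Fix $T\subset S^c$ with $|T|=\lceil pn^{-a}\rceil$, and put $U=(S\cup T)^c$. Let $\vartheta$ be the dual path for $(X_U,\varepsilon)$.

**Lemma 17.** *Let $h=o(1/L)$. W.h.p., there are consecutive grid points $1\le\lambda<\lambda_0$, determined by $X_U$, such that*
$$\vartheta(\lambda)=(1,\zeta)/\ell,\qquad\vartheta(\lambda_0)=(1,\zeta_0)/\ell_0.$$
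*Here $\ell=(1+o(1))t_*$, the difference $d=\ell_0-\ell$ lies in $(0,1)$, and*
$$\|\zeta\|,\|\zeta_0\|\le\frac CL,\qquad\|\zeta-\zeta_0\|=(1+o(1))\frac{\sqrt K\,d}{t_*},\qquad h\le(1+K+o(1))\frac d{t_*}.$$

*Proof.* After sign changes, write the columns in $U$ as $(g_l,z_l)$. The $g_l\ge0$ are half-normal, the $z_l$ are $N(0,I_{n-1})$, and all are independent.

Put $k=Kn/t_*^2$ and define $\ell_*$ by $2|U|\bar\Phi(\ell_*)=k$. Then $\ell_*=(1+o(1))t_*$. Gaussian tail asymptotics and Chebyshev's inequality give, w.h.p. for each fixed real $b$,
$$\#\{l:g_l>\ell_*+b/\ell_*\}=(e^{-b}+o(1))k,\qquad\sum_l(g_l-\ell_*+1/\ell_*)_+^2\le\frac{10k}{\ell_*^2}.\tag{9}$$

Let $D=\{l\in U:g_l>\ell_*-b_0/\ell_*\}$, with a constant $b_0$ chosen below. Let $Z$ have columns $(z_l)_{l\in D}$, and write $g=(g_l)_{l\in D}$. Since $|D|=o(n)$ and $D$ depends only on the $g_l$, w.h.p.
$$\|Z^\top Z/n-I\|=o(1).\tag{10}$$

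*A candidate path.* Put $\iota=\sqrt{hL}=o(1)$ and $\mathcal I=[\ell_*-\iota/\ell_*,\ \ell_*+\iota/\ell_*]$. For $\ell\in\mathcal I$, define
$$\alpha(\ell)=\arg\min_{\alpha\ge0}\ \tfrac12\|Z\alpha\|^2-(g-\ell\mathbf 1)^\top\alpha,\qquad\zeta(\ell)=-Z\alpha(\ell).$$
The optimality conditions are
$$g_l+z_l^\top\zeta\le\ell\quad(l\in D),\qquad\text{with equality if }\alpha_l>0.\tag{11}$$
They imply $\|Z\alpha\|^2\le\|(g-\ell\mathbf 1)_+\|\,\|\alpha\|$. By (9) and (10),
$$\|\alpha\|\le\frac{C\sqrt k}{n\ell_*},\qquad\|\zeta\|\le\frac CL,\tag{12}$$
where $C$ does not depend on $b_0$. Adding the variational inequalities at $\ell<\ell_0$ gives
$$\|Z(\alpha-\alpha_0)\|^2\le(\ell_0-\ell)\,\mathbf 1^\top(\alpha-\alpha_0).\tag{13}$$
In particular, $\zeta(\cdot)$ is 1-Lipschitz.

*Feasibility.* For $l\in U$, let $\zeta^{(l)}$ be the same construction on $D\setminus\{l\}$. It is independent of $z_l$ and obeys the same bounds. A union bound over $l$ and over a $1/p$-net of $\mathcal I$ gives, w.h.p.,
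$$\max_l\sup_{\ell\in\mathcal I}|z_l^\top\zeta^{(l)}(\ell)|\le C_1/\ell_*,$$
with $C_1$ independent of $b_0$. Choose $b_0=C_1+2$.

We have $\zeta=\zeta^{(l)}$ whenever $l\notin D$ or $\alpha_l=0$. Together with (11), this shows that $|g_l+z_l^\top\zeta|\le\ell$ for all $l\in U$. The coefficient vector $\alpha/(1+g^\top\alpha)$ has residual $(1,\zeta)/(1+g^\top\alpha)$. The Lasso optimality conditions therefore give
$$\vartheta(\lambda(\ell))=(1,\zeta(\ell))/\ell,\qquad\lambda(\ell)=\frac{\ell}{1+g^\top\alpha(\ell)}.\tag{14}$$

*The active set.* Let $e=(nI-Z^\top Z)\alpha$. By (10) and (12), $\|e\|=o(\sqrt k/\ell_*)$ uniformly on $\mathcal I$. Condition (11) reads $n\alpha_l=(g_l+e_l-\ell)_+$.

Fix $b>0$. For large $n$, the support of $\alpha$ can differ from $\{l:g_l>\ell_*\}$ only where $|e_l|>b/\ell_*$ or $|g_l-\ell_*|\le2b/\ell_*$. By (9), these indices number at most $(e^{2b}-e^{-2b}+o(1))k$. Since $b$ is arbitrary, the two sets differ in $o(k)$ indices, uniformly on $\mathcal I$.

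*Increments.* Let $\ell<\ell_0$ lie in $\mathcal I$, and put $d=\ell_0-\ell$. Each of the two supports, and also their union $B$, has size $(1+o(1))k$. By (9), $\|g_B\|\le(1+o(1))\ell_*\sqrt k$. In particular, (12) gives $g^\top\alpha=o(1)$, so $\lambda(\ell)\ge1$.

By (10) and (13),
$$\|\alpha-\alpha_0\|\le(1+o(1))d\sqrt k/n,\qquad\|\zeta-\zeta_0\|\le(1+o(1))d\sqrt{k/n}.$$
Conversely, (11) gives $z_l^\top(\zeta_0-\zeta)\ge d$ on the support of $\alpha_0$. With (10), this yields the matching lower bound on $\|\zeta-\zeta_0\|$. From (14),
$$\log\frac{\lambda(\ell_0)}{\lambda(\ell)}\le\frac d\ell+\|g_B\|\,\|\alpha-\alpha_0\|\le(1+K+o(1))\frac d{t_*}.$$

*Grid points.* The first coordinate $1/\ell$ of $\vartheta$ changes by at least $2\iota/\ell_*^3$ across $\mathcal I$. By Lemma 2, $\|d\vartheta/d\tau\|\le2/\ell_*$ there. The interval $\lambda(\mathcal I)$ thus has logarithmic length at least $\iota/\ell_*^2\gg h$, and it contains two consecutive grid points. The larger one corresponds to the larger $\ell$, because $\varepsilon^\top\vartheta(\lambda)$ is nonincreasing in $\lambda$ by monotonicity of projections. ∎

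### D.2 Lower Bound in Theorem 6

Condition on $X_U$, on the event of Lemma 17. Since $h=n^{-o(1)}$, also $d=n^{-o(1)}$.

For $j\in T$, apply Lemma 14 to the problem without column $j$, with $y_1=\varepsilon$ and $J=(S\cup T)\setminus\{j\}$. Its hypotheses hold with $a/2$ in place of $a$, since $\bar\Phi(1/\|\vartheta\|)=n^{-\gamma+o(1)}$ at both grid points. As $x_j$ is independent of $\theta^{-j}-\vartheta$ and of the chosen points, w.o.p.
$$|x_j^\top(\theta^{-j}-\vartheta)|\le Ln^{-a/10}\quad\text{at }\lambda\text{ and }\lambda_0,\text{ for all }j\in T.\tag{15}$$

Write $x_j=(g_j,z_j)$, now without changing signs, and put
$$Y_j=g_j+z_j^\top\zeta,\qquad W_j=z_j^\top(\zeta-\zeta_0).$$
Then $x_j^\top\vartheta(\lambda)=Y_j/\ell$ and $x_j^\top\vartheta(\lambda_0)=(Y_j-W_j)/\ell_0$. For fixed $y_0\in\mathbb R$, fixed $w_0>0$ and either sign,
$$\mathbb P\big(Y_j\in\ell+d[y_0,y_0+a],\ \ \pm W_j\in d[w_0,w_0+a]\big)\ge n^{-\gamma(1+w_0^2/K)-o(1)}.\tag{16}$$
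Indeed, the condition on $W_j$ has probability $n^{-\gamma w_0^2/K+o(1)}$ by Lemma 17. Moreover, $|z_j^\top\zeta|\le1$ w.o.p. Given such a $z_j$, the condition on $Y_j$ asks $g_j$ to lie in an interval of length $ad$ at bounded distance from $\ell$. This has probability $n^{-\gamma+o(1)}$.

Choose $K=M/(M+1)$, so that
$$(1+M)(1+K)=2M+1,\qquad(2M)^2/K=\kappa.$$
Take $y_0=a$, $w_0=2M+4a$ and the plus sign. On the event in (16), for large $n$,
$$x_j^\top\vartheta(\lambda)\ge1+\frac{ad}\ell,\qquad\frac12\le x_j^\top\vartheta(\lambda_0)\le1-\frac{(2M+1+2a)d}{\ell_0}\le1-(1+M)h-\frac{ad}{t_*}.$$
The margins $ad/\ell$ and $ad/t_*$ are $n^{-o(1)}$, so they exceed the error in (15). Since $1-(1+M)h\le\rho-M(1-\rho)$, Lemma 1 gives a violation at $j$.

The events in (16) are conditionally independent over $j\in T$. The expected number that occur is at least $n^{1-a-\gamma(2M+4a)^2/K-o(1)}$. As $a\downarrow0$, the exponent tends to $1-\kappa\gamma>0$. Chernoff's bound completes the proof. ∎

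### D.3 Proof of Proposition 8

Repeat the construction with $h=L^{-2}$ and a large constant $K$. In (16), take $y_0=-2a$, $w_0=1+3a$ and the minus sign. On this event, (15) gives
$$0<x_j^\top\theta^{-j}(\lambda)<1<x_j^\top\theta^{-j}(\lambda_0).$$
By Lemma 1, $|x_j^\top r(\lambda)|<\lambda$ and $|x_j^\top r(\lambda_0)|=\lambda_0$. The unit slope bound therefore fails at $j$.

W.h.p., at least $n^{1-a-\gamma(1+3a)^2/K-o(1)}$ indices qualify. Taking $a$ small and $K$ large proves the claim. ∎

### D.4 Proof of Proposition 9

Fix a small $a>0$, and put $t=(1+a)t_*$ and $a'=\frac12\min(a,a\gamma)$. Take disjoint sets $S_1$ and $S_2$ of sizes $\lfloor n/t^2\rfloor$ and $\lfloor n^{1-a}\rfloor$. Let $\beta^*$ equal $L^2$ on $S_1$, one on $S_2$, and zero elsewhere. Let $\sigma^2=n^{1-a'/5}$.

Write $X_1=X_{S_1}$ and $u_1=X_1(X_1^\top X_1)^{-1}\mathbf 1$. W.o.p., $\|u_1\|=(1+o(1))/t$.

Fix $j\in S_2$ and a deterministic $\lambda\asymp n$. Consider the problem with design $X_1$ and response $y_1=L^2X_1\mathbf 1+\xi_j$, and the candidate solution
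$$L^2\mathbf 1+(X_1^\top X_1)^{-1}X_1^\top\xi_j-\lambda(X_1^\top X_1)^{-1}\mathbf 1.$$
The entries of the second term are conditionally Gaussian with variance $o(1)$. The third term has norm $O(\sqrt{|S_1|})$, and its law is invariant under rotations that fix $\mathbf 1$. Both terms therefore have entries $O(L)$ w.o.p. The candidate is then positive, and hence optimal. Its dual solution is
$$\vartheta_j=u_1+(I-P_{S_1})\xi_j/\lambda,\qquad\|\vartheta_j\|=(1+o(1))/t.$$

Lemma 14, applied to the problem without column $j$ with $U=S_1$, gives $\|\theta^{-j}(\lambda)-\vartheta_j\|\le n^{-a'/5}$ w.o.p. Both vectors are $\mathcal F_j$-measurable, and $\|\mu_j\|\le2n^{a'/10}$ w.o.p. in (7). Also, $x_j^\top(I-P_{S_1})\xi_j=(1+o(1))n$ w.o.p. Hence, uniformly over $j\in S_2$,
$$x_j^\top\theta^{-j}(\lambda)=x_j^\top u_1+n/\lambda+o(1).\tag{17}$$

Given $X_1$, the variables $x_j^\top u_1$ are independent. The expected number of $j\in S_2$ with
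$$-x_j^\top u_1\in[M+2a,\ M+2a+a^2]$$
is $n^{1-a-\gamma(1+a)^2(M+2a)^2+o(1)}$. For small $a$ this diverges, because $\gamma M^2<1$. So such a $j$ exists w.h.p.

Choose $\lambda$ with $n/\lambda=1+M+2a+2a^2$, and let $\rho=e^{-h}$. By (17), $x_j^\top\theta^{-j}(\lambda)\ge1+a^2-o(1)$, while
$$x_j^\top\theta^{-j}(\lambda_0)=\rho-M(1-\rho)-2a(1-\rho)+O(a^2)+o(1).$$
Our assumption on $h$ gives $\rho-M(1-\rho)>0$. For small $a$, both inequalities in (3) are therefore strict, and Lemma 1 gives a violation. ∎

## References

R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani. Least angle regression. *Annals of Statistics*, 32, 2004.

L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination for the Lasso and sparse supervised learning problems. *Pacific Journal of Optimization*, 8, 2012.

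N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probability Theory and Related Fields*, 170, 2018.

O. Fercoq, A. Gramfort, and J. Salmon. Mind the duality gap: safer rules for the Lasso. In *ICML*, 2015.

E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64, 1989.

J. Larsson, M. Bogdan, and J. Wallin. The strong screening rule for SLOPE. In *NeurIPS*, 2020.

S. Lee and P. Breheny. Strong rules for nonconvex penalties and their implications for efficient algorithms in high-dimensional regression. *Journal of Computational and Graphical Statistics*, 24, 2015.

A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 195, 2005.

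J. Liu, Z. Zhao, J. Wang, and J. Ye. Safe screening with variational inequalities and its application to Lasso. In *ICML*, 2014.

E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap Safe screening rules for sparsity enforcing penalties. *Journal of Machine Learning Research*, 18, 2017.

R. Tibshirani, J. Bien, J. Friedman, T. Hastie, N. Simon, J. Taylor, and R. J. Tibshirani. Strong rules for discarding predictors in lasso-type problems. *Journal of the Royal Statistical Society B*, 74, 2012. Simulations are cited from Section 4.4 of arXiv:1011.2234.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55, 2009.

G. Wang, K. Donhauser, and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. In *AISTATS*, 2022.

J. Wang, P. Wonka, and J. Ye. Lasso screening rules via dual polytope projection. *Journal of Machine Learning Research*, 16, 2015.
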